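# Federated Random Reshuffling with Compression: A Short Analysis via Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Malinovsky and Richtárik (2022) combined Random Reshuffling, local steps and compressed iterates in the method FedCRR and in two variance reduced versions of it. We give one short, self-contained convergence proof for all three. After a change of variables, the local gradient step is a convex combination with matrix weights, just as the shift update and the server update are convex combinations with scalar weights. Convexity of the square then controls all three updates. We obtain the main rate for FedCRR with exactly the announced constants, and both variance reduced rates with the original Lyapunov function and contraction factors. Several of the printed statements need corrections, and one-dimensional examples show that these cannot be avoided.

## 1 Introduction

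In federated empirical risk minimization, $M$ workers with $n$ training examples each solve

$$
\min_{x\in\mathbb R^d}\ \frac1{nM}\sum_{m=1}^M F_m(x),\qquad F_m=\sum_{j=1}^n f_{m,j}. \tag{1}
$$

Messages to the server are costly, so workers take many steps between messages and compress what they send. Malinovsky and Richtárik (2022), cited below as MR, analyzed methods in which the local steps form one shuffled pass over the data. Our aim is to simplify that analysis.

**Sampling without replacement.** Mishchenko et al. (2020) compare a shuffled pass with a moving reference point built from the gradients at the optimum. Their argument uses Bregman divergences, the three-point identity and co-coercivity. Mishchenko et al. (2021) carry it over to (1) through a shuffling radius and a reformulation in a product space, and MR follow this route. The same reference points appear in the work of Sadiev et al. (2022) on compressed gradients, in Liu (2026), and in the shadow sequence of Liu et al. (2026). We keep the reference points and replace the argument built around them.

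**Compression and variance reduction.** Learned shifts were introduced by Mishchenko et al. (2019) and adapted to compressed iterates by Chraibi et al. (2019). The Lyapunov function below and the calculation at the server are due to the latter paper. The view of the SVRG correction (Johnson and Zhang, 2013) as a linear perturbation of the losses comes from Malinovsky et al. (2021).

**Averaged Hessians.** Writing a gradient difference as a symmetric matrix applied to a difference of points is classical. Ying et al. (2019) use it for reshuffling with small stepsizes. Larsson and Michelusi (2025) use it in decentralized optimization without assuming second derivatives. We combine it with the moving reference point.

## 2 Contributions

**One inequality for every update.** Let $e_i$ be the error relative to the reference point, and let $s_i$ be $\gamma$ times the sum of the first $i$ gradients at the optimum. A local step with stepsize $\gamma\le1/L$ reads

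$$
e_{i+1}=(I-\gamma A_i)e_i+\gamma A_is_i,\qquad \mu I\preceq A_i\preceq LI .
$$

In an eigenbasis of $A_i$, each coordinate is a convex combination of two numbers. Hence

$$
\|e_{i+1}\|^2\le(1-\gamma\mu)\|e_i\|^2+\gamma L\|s_i\|^2 .
$$

This observation replaces the Bregman calculus, co-coercivity, the shuffling radius and the lifted problem. The SVRG correction changes only $s_i$, so no separate theory of reshuffled SVRG is needed. No lemma from the papers above is assumed.

**The statements we prove.** Theorem 1 is the main rate displayed in Section 2 of MR, with unchanged constants. MR's numbered Theorems 2–4 are false as printed, so we prove them in corrected form. The table lists every difference, and Section 7 gives the counterexamples.

| Statement in MR | Here | Change | Reason |
|---|---|---|---|
| Main rate, Section 2 | Theorem 1 | None | |
| Theorem 2 | Theorem 1 | Keep the factor $1+2\omega/M$ of the main rate | Example 1(a) |
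| Theorem 3 | Theorem 2 | Restore a geometric sum and correct the coefficient of the residual | Examples 1(b), 2 |
| Theorem 4, reshuffling | Theorem 3 | Same correction, under weaker hypotheses | Example 2 |
| Theorem 4, Shuffle-Once | Theorem 3 | Same correction, with a smaller stepsize | Example 3 |

## 3 Preliminaries

### 3.1 Smoothness and strong convexity

**Assumption 1.** There are constants $0<\mu\le L$ such that every $f=f_{m,j}$ is differentiable and, for all $x,y$,

$$
\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .
$$

Let $x_*$ solve (1). Throughout, $0<\gamma\le1/L$ and

$$
\kappa=\frac L\mu,\qquad q=1-\gamma\mu,\qquad r=q^{n/2},\qquad S=\frac{1-r}{\gamma\mu}\le\sum_{j=0}^{n-1}q^j\le n .
$$

For vectors $a_1,\dots,a_n$ with mean $\bar a$, write $\operatorname{Var}_j(a_j)=\frac1n\sum_j\|a_j-\bar a\|^2$. Heterogeneity and sampling noise are measured by

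$$
G=\frac1M\sum_m\|\nabla F_m(x_*)\|^2,\qquad
\Delta=G+\frac n4\cdot\frac1M\sum_m\operatorname{Var}_j\big(\nabla f_{m,j}(x_*)\big).
$$

Put $z_m=x_*-\gamma\nabla F_m(x_*)$, which MR denote by $x^n_{*,m}$. By optimality, $\frac1M\sum_mz_m=x_*$.

### 3.2 Compression

**Assumption 2.** For some $\omega\ge0$ and all $x$, the compressor satisfies $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)\|^2\le(\omega+1)\|x\|^2$. Each call uses fresh independent randomness.

We write $w=\omega/M$.

### 3.3 Random Reshuffling and Shuffle-Once

Each worker orders its data by a uniformly random permutation $\pi=(\pi_0,\dots,\pi_{n-1})$ of $\{1,\dots,n\}$. Random Reshuffling (RR) draws a fresh permutation in every epoch, while Shuffle-Once (SO) keeps the first one.

All three methods start from deterministic $x_0$ and $h_{0,m}$. In epoch $t$ they set $x^0_{t,m}=x_t$ and compute

$$
\begin{aligned}
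x^{i+1}_{t,m}&=x^i_{t,m}-\gamma\big(\nabla f_{m,\pi_i}(x^i_{t,m})+p_{t,m,\pi_i}\big),\qquad i=0,\dots,n-1,\\
c_{t,m}&=\mathcal C(x^n_{t,m}-h_{t,m}),\\
h_{t+1,m}&=h_{t,m}+\alpha c_{t,m},\\
x_{t+1}&=(1-\eta)x_t+\frac\eta M\sum_m(h_{t,m}+c_{t,m}).
\end{aligned}\tag{2}
$$

Here $0\le\alpha\le\frac1{\omega+1}$ and $0<\eta\le1$. The perturbations are specified below and always satisfy $\sum_jp_{t,m,j}=0$.

### 3.4 One round of the method

We track the errors of the server, the local outputs and the shifts:

$$
X_t=\mathbb E\|x_t-x_*\|^2,\quad
V_t=\frac1M\sum_m\mathbb E\|x^n_{t,m}-z_m\|^2,\quad
H_t=\frac1M\sum_m\mathbb E\|h_{t,m}-z_m\|^2 .
$$

Every theorem follows from the next two lemmas. All proofs are in the supplementary materials.

**Lemma 1 (local pass).** Let $\tau_t^2=\frac1M\sum_m\mathbb E\operatorname{Var}_j\big(\nabla f_{m,j}(x_*)+p_{t,m,j}\big)$. Set $\nu=n/4$ if the perturbations of epoch $t$ are independent of the permutations used in that epoch, and $\nu=n^2$ otherwise. Then

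$$
V_t\le r^2X_t+2\kappa\gamma^2(1-r)\,(G+\nu\tau_t^2).
$$

In particular, if $p=0$, the last factor equals $\Delta$ under both RR and SO.

**Lemma 2 (communication).** The iterates (2) satisfy

$$
X_{t+1}\le(1-\eta)X_t+\eta V_t+2\eta^2w(V_t+H_t),\qquad
H_{t+1}\le(1-\alpha)H_t+\alpha V_t .
$$

## 4 Compressed Federated Random Reshuffling

The basic method averages the compressed local outputs.

**Algorithm 1 (FedCRR, FedCSO).** Run (2) with $p=0$, $h_{0,m}=0$, $\alpha=0$ and $\eta=1$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\gamma\le1/L$, and suppose that $(1+2w)r\le1$, that is, $\omega\le\frac M2\frac{1-r}r$. Under RR or SO, Algorithm 1 satisfies

$$
\mathbb E\|x_T-x_*\|^2\le(1-\gamma\mu)^{\frac{nT}2}\|x_0-x_*\|^2
+\frac{2\gamma^2L}{\mu}\Big(1+\frac{2\omega}M\Big)\Delta
+\frac{2\omega}{M\gamma\mu}\cdot\frac1M\sum_m\|z_m\|^2 .
$$

The last term is the price of compressing the iterates themselves. The next method removes it.

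## 5 Variance Reduced Compressed Federated Random Reshuffling

Each worker now compresses the difference between its output and a learned shift.

**Algorithm 2 (FedCRR-VR, FedCSO-VR).** Run (2) with $p=0$ and $\alpha>0$.

Progress is measured by the Lyapunov function used in MR,

$$
\Psi_t=\|x_t-x_*\|^2+\frac{4\eta^2w}{\alpha}\cdot\frac1M\sum_m\|h_{t,m}-z_m\|^2 .
$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and put $\rho=(1-\gamma\mu)^n$ and $D=\Delta$. Suppose that

$$
\gamma\le\frac1L,\qquad 0<\alpha\le\frac1{\omega+1},\qquad 0<\eta\le1,\qquad 12\eta w\rho\le1-\rho. \tag{3}
$$

Let $\theta=\min\{\alpha,\eta(1-\rho)\}$. Under RR or SO, Algorithm 2 satisfies

$$
\mathbb E\Psi_T\le\Big(1-\frac\theta2\Big)^T\Psi_0+\frac{4(\eta+6\eta^2w)\,S\,\gamma^3L\,D}{\theta}. \tag{4}
$$

The conditions (3) and the contraction factor are those of MR. Their printed residual is

$$
\frac{2(\alpha+\eta+2\eta^2w)\,\gamma^3L\,D}{\theta}. \tag{5}
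$$

The last recursion in their proof contains a factor $\sum_{j<n}q^j$ that is absent from (5). Moreover, the local error enters their Lyapunov estimate with coefficient $\eta+6\eta^2w$. Keeping both and unrolling gives (4) with that sum in place of $S$. Thus (4) is at least as strong as the bound their argument supports.

The residual in (4) is at most $6S$ times (5). Example 2 shows that a factor of this order is necessary.

## 6 Double Variance Reduced Compressed Federated Random Reshuffling

The third method also removes the sampling noise from the residual.

**Algorithm 3 (FedCRR-VR-2, FedCSO-VR-2).** Run (2) with $\alpha>0$ and $p_{t,m,j}=\frac1n\nabla F_m(x_t)-\nabla f_{m,j}(x_t)$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and put $\rho=(1-\gamma\mu)^{n/2}$ and $D=G$. Suppose that (3) holds and that

$$
2\nu\kappa\gamma^2L^2\le r,\qquad\text{where }\nu=\tfrac n4\text{ for RR and }\nu=n^2\text{ for SO}. \tag{6}
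$$

Then Algorithm 3 satisfies (4), with $\theta=\min\{\alpha,\eta(1-\rho)\}$.

In place of (6), MR assume

$$
\gamma\le\frac1{8L}\sqrt{\frac\mu{nL}}\qquad\text{and}\qquad r(1-r)\ge\frac18. \tag{7}
$$

For RR, (7) implies (6), because it gives $2\nu\kappa\gamma^2L^2\le\frac1{128}$ and $r\ge\frac18$. Condition (6) also admits every sufficiently small stepsize for every $n$, so no big data assumption is needed. For SO, the method can diverge under (7), as Example 3 shows.

**Corollary 1.** In Theorem 2 or 3, choose $\alpha=\frac1{\omega+1}$ and $\eta=\min\{\alpha,\frac{1-\rho}{12w}\}$, with $\eta=\alpha$ if $w=0$. Then the residual in (4) is at most $6\kappa\gamma^2D$, whatever the value of $\omega$.

## 7 Examples

The following instances, all with $d=1$, justify the corrections listed in Section 2.

**Example 1 (the coefficients).** Let $M=1$ and $n=2$, with losses $\frac12x^2\pm x$. Then $\mu=L=1$, $x_*=z_1=0$ and $\Delta=\frac12$. A local pass sends $x$ to $(1-\gamma)^2x\pm\gamma^2$. Let $\mathcal C(x)=3x$ with probability $\frac13$ and $\mathcal C(x)=0$ otherwise, so that $\omega=2$.

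(a) Run Algorithm 1 with $\gamma=\frac45$ and $x_0=0$. Then $(1+2w)r=1$ and $X_1=3\gamma^4>\gamma^2$. Without the factor $1+2\omega/M$, the bound of Theorem 1 would equal $\gamma^2$.

(b) Run Algorithm 2 with $\gamma=\eta=1$ and $\alpha=\frac13$. Here $\rho=0$, so (3) holds, and $S=\sum_{j<n}q^j=1$. Every pass ends at $\pm1$, and this value overwrites the shift with probability $\frac13$. Hence $H_T\to1$ and $\liminf_T\mathbb E\Psi_T\ge24$, while (5) equals $16$. Restoring the geometric sum alone therefore does not repair (5).

**Example 2 (the geometric sum).** Let $M=2$, with $f_{1,j}=\frac12x^2+x$ and $f_{2,j}=x^2-x$ for all $j$. Then $\mu=1$, $L=2$, $x_*=0$ and $G=\Delta=n^2$, and Algorithms 2 and 3 coincide. Take $\omega=0$, $\alpha=\eta=1$, $\gamma=1/n$ and $x_0=0$. Since $r\to e^{-1/2}$, conditions (3) and (7) hold for large $n$. We have $\Psi_0=0$ and $\Psi_1=x_1^2$, where

$$
x_1=-\tfrac12\big(1-(1-\tfrac1n)^n\big)+\tfrac14\big(1-(1-\tfrac2n)^n\big)\ \longrightarrow\ -\tfrac14(1-e^{-1})^2\ne0 .
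$$

However, (5) equals $8/(n\theta)$ with $\theta\ge1-e^{-1/2}$. It is too small by a factor of order $n$, which is the order of $S$.

**Example 3 (Shuffle-Once).** Let $M=1$, let $n$ be even, and let $f_{1,j}=\frac12\lambda_jx^2$, where half of the $\lambda_j$ equal $1$ and half equal $15$. Run Algorithm 3 under SO with $\omega=0$, $\alpha=\eta=1$, $\gamma=1/n$ and $x_0=1$. For large $n$, conditions (3) and (7) hold. As $G=0$, MR's Theorem 4 would give $X_T\to0$.

The local iterates are $x_t^i=(1-u_i)x_t$, where

$$
u_0=0,\qquad u_{i+1}=(1-\gamma\lambda_{\pi_i})u_i+8\gamma\ge0 .
$$

With probability $\binom n{n/2}^{-1}$, the last $n/2$ steps all have $\lambda_{\pi_i}=1$. On this event $u_n\ge8(1-r)\ge8(1-e^{-1/2})>3$, so $|x_{t+1}|\ge2|x_t|$ in every epoch. Thus $X_T\to\infty$. The cause is that $x_t$, and hence the perturbation, depends on the reused permutation.

## 8 Conclusion

The three compressed reshuffling methods consist of averaging steps, and their convergence follows from convexity of the square together with elementary variance computations. The argument also isolates the one place where the perturbations must be independent of the permutation. Like the original analysis, it requires strong convexity of each loss and leaves the client drift $G$ in the residual.

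---

# Supplementary materials

## A Basic Facts

For vectors or scalars $u,v$ and $\lambda\in[0,1]$, expanding the square gives

$$
\|(1-\lambda)u+\lambda v\|^2=(1-\lambda)\|u\|^2+\lambda\|v\|^2-\lambda(1-\lambda)\|u-v\|^2. \tag{8}
$$

We also use two known facts, with proofs included. The second is Lemma 1 of Mishchenko et al. (2020).

**Proposition 1.** Let $f$ satisfy Assumption 1. For all $x,y$ there is a symmetric matrix $A$ with $\mu I\preceq A\preceq LI$ and $\nabla f(x)-\nabla f(y)=A(x-y)$.

*Proof.* If $f$ is $C^2$, take $A=\int_0^1\nabla^2f(y+s(x-y))\,ds$. Otherwise apply this to mollifications of $f$. They satisfy Assumption 1, and their gradients converge pointwise to the continuous map $\nabla f$. The resulting matrices lie in a compact set, and any limit point works. ∎

**Proposition 2.** For fixed vectors $a_1,\dots,a_n$ with $n\ge2$, a uniform permutation $\pi$, and $0\le i\le n$,

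$$
\mathbb E\Big\|\sum_{k<i}a_{\pi_k}\Big\|^2=i^2\|\bar a\|^2+\frac{i(n-i)}{n-1}\operatorname{Var}_j(a_j).
$$

*Proof.* The sum has mean $i\bar a$. By symmetry, its variance is $i\operatorname{Var}_j(a_j)+i(i-1)c$ for a constant $c$. The variance vanishes at $i=n$, so $c=-\operatorname{Var}_j(a_j)/(n-1)$. ∎

## B General lemmas

### B.1 Proof of Lemma 1

Fix $t$ and $m$, write $x^i=x^i_{t,m}$, and define

$$
a_j=\nabla f_{m,j}(x_*)+p_{t,m,j},\qquad s_i=\gamma\sum_{k<i}a_{\pi_k},\qquad e_i=x^i-x_*+s_i .
$$

Since $\sum_ja_j=\nabla F_m(x_*)$, we have $e_0=x_t-x_*$ and $e_n=x^n-z_m$. By Proposition 1 and the identity $x^i-x_*=e_i-s_i$,

$$
e_{i+1}=e_i-\gamma\big(\nabla f_{m,\pi_i}(x^i)-\nabla f_{m,\pi_i}(x_*)\big)=(I-\gamma A_i)e_i+\gamma A_is_i. \tag{9}
$$

The eigenvalues of $\gamma A_i$ lie in $[\gamma\mu,\gamma L]\subset[0,1]$. Apply (8) to each coordinate in an orthonormal eigenbasis and sum. For every outcome,

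$$
\|e_{i+1}\|^2\le q\|e_i\|^2+\gamma L\|s_i\|^2. \tag{10}
$$

If $n=1$, then (9) and $s_0=0$ give $V_t\le q^2X_t$, which suffices. Let $n\ge2$ and put $\delta=\|\nabla F_m(x_*)\|^2+\nu\,\mathbb E\operatorname{Var}_j(a_j)$. Then

$$
\mathbb E\|s_i\|^2\le\frac n{n-1}\gamma^2\delta .
$$

For $\nu=n/4$, this follows from Proposition 2, applied conditionally on the $a_j$, and from $i(n-i)\le n^2/4$. For $\nu=n^2$, it follows from Cauchy–Schwarz:

$$
\|s_i\|^2\le\gamma^2n\sum_j\|a_j\|^2=\gamma^2\big(\|\nabla F_m(x_*)\|^2+n^2\operatorname{Var}_j(a_j)\big).
$$

Unrolling (10) and using $s_0=0$, we get

$$
\mathbb E\|e_n\|^2\le q^nX_t+\kappa\gamma^2\frac n{n-1}(1-q^{n-1})\,\delta\le r^2X_t+2\kappa\gamma^2(1-r)\,\delta .
$$

The last step is Bernoulli's inequality $1-r^k\le k(1-r)$ with $k=2(n-1)/n\ge1$. Averaging over $m$ proves the lemma. ∎

### B.2 Proof of Lemma 2

Condition on everything that precedes compression in epoch $t$. Put $u_m=h_{t,m}-z_m$ and $v_m=x^n_{t,m}-z_m$. Then $c_{t,m}=v_m-u_m+\xi_m$, where the $\xi_m$ are independent and centered, and $\mathbb E\|\xi_m\|^2\le\omega\|u_m-v_m\|^2$. Because the $z_m$ average to $x_*$, both updates are convex combinations plus noise:

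$$
\begin{aligned}
x_{t+1}-x_*&=(1-\eta)(x_t-x_*)+\frac\eta M\sum_mv_m+\frac\eta M\sum_m\xi_m,\\
h_{t+1,m}-z_m&=(1-\alpha)u_m+\alpha v_m+\alpha\xi_m .
\end{aligned}
$$

In the first line, apply convexity of $\|\cdot\|^2$ to the mean. The noise adds at most

$$
\frac{\eta^2\omega}{M^2}\sum_m\|u_m-v_m\|^2\le\frac{2\eta^2w}{M}\sum_m\big(\|u_m\|^2+\|v_m\|^2\big).
$$

In the second line, apply (8) to the mean. The noise adds at most $\alpha^2\omega\|u_m-v_m\|^2$, which the negative term of (8) absorbs because $\alpha\omega\le1-\alpha$. Taking full expectations, and averaging the second estimate over $m$, gives both claims. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Theorem 1

Here $\eta=1$, and $H_t$ is the constant $Z=\frac1M\sum_m\|z_m\|^2$. Lemmas 2 and 1, together with $(1+2w)r\le1$, give

$$
X_{t+1}\le(1+2w)V_t+2wZ\le rX_t+(1-r)\,2\kappa\gamma^2(1+2w)\Delta+2wZ .
$$

Therefore

$$
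X_T\le r^TX_0+2\kappa\gamma^2(1+2w)\Delta+\frac{2wZ}{1-r}.
$$

For $n\ge2$ we have $1-r\ge\gamma\mu$, and the theorem follows. For $n=1$, the bound $V_t\le q^2X_t$ from Section B.1 gives $X_{t+1}\le qX_t+2wZ$. Hence $X_T\le q^TX_0+2wZ/(\gamma\mu)$, which suffices since $q\le r$. ∎

## D Analysis of Algorithms 2 and 3

### D.1 Proof of Theorems 2 and 3

With $\rho$ and $D$ as in the respective theorem, both algorithms satisfy

$$
V_t\le\rho X_t+B,\qquad B=2\kappa\gamma^2(1-r)D=2S\gamma^3LD. \tag{11}
$$

For Algorithm 2, this is Lemma 1. For Algorithm 3, the vector $\nabla f_{m,j}(x_*)+p_{t,m,j}$ equals $\nabla f_{m,j}(x_*)-\nabla f_{m,j}(x_t)$ plus a term that does not depend on $j$. Proposition 1 therefore gives $\tau_t^2\le L^2X_t$. Under RR, $x_t$ is independent of the permutations of epoch $t$, so Lemma 1 applies with the value of $\nu$ in (6) for either sampling scheme. The resulting coefficient of $X_t$ is

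$$
r^2+(1-r)\,2\nu\kappa\gamma^2L^2\le r^2+(1-r)r=r,
$$

which proves (11).

Let $\beta=4\eta^2w/\alpha$, so that $\mathbb E\Psi_t=X_t+\beta H_t$. By Lemma 2, then (11) and $12\eta w\rho\le1-\rho$,

$$
\begin{aligned}
\mathbb E\Psi_{t+1}
&\le(1-\eta)X_t+(\eta+6\eta^2w)V_t+\Big(1-\frac\alpha2\Big)\beta H_t\\
&\le\Big(1-\frac{\eta(1-\rho)}2\Big)X_t+\Big(1-\frac\alpha2\Big)\beta H_t+(\eta+6\eta^2w)B\\
&\le\Big(1-\frac\theta2\Big)\mathbb E\Psi_t+(\eta+6\eta^2w)B .
\end{aligned}
$$

Summing the geometric series gives (4). ∎

### D.2 Proof of Corollary 1

The chosen parameters satisfy (3), with $\theta=\eta(1-\rho)\ge\eta(1-r)$ and $6\eta w\le\frac12$. The residual $2(\eta+6\eta^2w)B/\theta$ is therefore at most $3B/(1-r)=6\kappa\gamma^2D$. ∎
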